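# Resilient Distributed Parameter Estimation: A One-Step Contraction Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof that the resilient combine-then-adapt estimator of Yan, Li, and Ishii converges exponentially. Sensors on a fixed digraph take noiseless linear measurements of a constant parameter, and each normal sensor has at most $f$ Byzantine in-neighbors. We assume that the graph is strongly $(2f+1)$-robust with respect to a set of persistently excited sensors, which is weaker than the strong $(3f+1)$-robustness in the original theorem. The original analysis follows the largest error across a window of many steps. We instead exhibit a weighted maximum of the errors that contracts at every step. Checking this takes one fact about sorted lists and one chain of inequalities, and it yields an explicit rate.

## I. Introduction

In distributed parameter estimation, sensors exchange estimates so that those with poor data can learn from those with rich data. Richness is usually expressed by a *persistent excitation* (PE) condition. The exchange also lets faulty sensors spread false values. A standard defense, used in mean-subsequence reduced (MSR) algorithms, is to delete the extreme messages before averaging (see, e.g., [1], [2]). It has been applied to distributed observers [3] and to leader-follower consensus [4], [5].

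Yan, Li, and Ishii [6] combined this defense with *dynamic regressor extension and mixing* (DREM) [7]. Their main theorem states that, under an $f$-local attack, all normal sensors converge exponentially if the graph is strongly $(3f+1)$-robust with respect to a set of PE sensors. The difficulty is that the PE sensors also listen to the others, so one cannot establish their convergence first and then pass it down the graph. Moreover, the largest error may stay constant for several steps.

The analysis in [6] handles this in three stages. It rewrites each combination in terms of normal sensors only, shows that the largest error never grows, and shows that this error shrinks over a sufficiently long window. These are Lemmas 2–4 there, whose proofs are not printed in the arXiv version, and we know of no other proof of the theorem. The closest complete arguments that we know are [4, Theorem 1] and [5, Theorem 1], where the leaders hold the target value exactly. They also use windows: after an invariance lemma, an inner induction empties a sequence of sets of nearly extreme agents, and an outer induction chains the windows together.

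In this paper, we replace these stages by a single one-step inequality. Each normal sensor receives an integer *rank*. For a PE sensor, it is the time since the last excitation. For any other sensor, it is a position in an ordering supplied by robustness. At each step, a sensor is either excited or uses a value that obeys the bound for a lower rank. Hence the errors contract in a maximum norm weighted by rank. The argument needs only strong $(2f+1)$-robustness.

Several ingredients are borrowed. The ordering follows the layering of Mitra and Sundaram [3]. The trimming facts and the geometric margins are standard in MSR analysis [2], [4], and the threshold $2f+1$ is known for exact leaders [4]. Turning a layering into a contracting weighted maximum norm is a device from dynamic programming; see Tseng [8]. Our counter resembles the freshness index of [9], although no sensor computes it. The contribution here is to put waiting time and graph position on one scale, so that this device applies to the estimator of [6].

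Sections II and III fix the notation and the problem. Section IV recalls the algorithm and proves the theorem. Section V works through a small example, and Section VI concludes.

## II. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite digraph of sensors. We write $\mathcal N_i^+$ for the set of in-neighbors of $i$, that is, the sensors that transmit to $i$. Two notions from [3] are needed.

**Definition 1 ($r$-reachable).** A set $\mathcal U\subseteq\mathcal V$ is $r$-reachable if $|\mathcal N_i^+\setminus\mathcal U|\ge r$ for some $i\in\mathcal U$.

**Definition 2 (Strongly $r$-robust w.r.t. $\mathcal S$).** Given a nonempty $\mathcal S\subseteq\mathcal V$, we call $\mathcal G$ strongly $r$-robust w.r.t. $\mathcal S$ if all nonempty subsets of $\mathcal V\setminus\mathcal S$ are $r$-reachable.

## III. Problem Formulation

At time $k$, sensor $i$ measures a regressor $\phi_i(k)\in\mathbb R^d$ and an output

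$$y_i(k)=\theta'\phi_i(k),\tag{1}$$

where $\theta\in\mathbb R^d$ is unknown and the prime denotes transposition.

### A. Attack model

The sensors are partitioned into a nonempty set $\mathcal R$ of normal ones and a set $\mathcal F$ of faulty ones. Normal sensors run the prescribed algorithm. Faulty sensors send arbitrary values, which may differ from one receiver to another. A missing message is replaced by any default value.

**Assumption 1 ($f$-local attack).** Every $i\in\mathcal R$ satisfies $|\mathcal F\cap\mathcal N_i^+|\le f$.

### B. Resilient parameter estimation

Sensor $i$ keeps an estimate $\hat\theta_i(k)\in\mathbb R^d$. The aim is that $\hat\theta_i(k)\to\theta$ for every $i\in\mathcal R$, whatever the initial estimates and the faulty messages are. A superscript $\ell$ will denote the $\ell$-th entry of a vector.

## IV. Main Results

We first recall the estimator of [6], which we leave unchanged, and then analyze it.

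### A. Dynamic regressor extension and mixing (DREM)

Start the clock when $d$ samples are available. Let $\Phi_i(k)$ be the square matrix with rows $\phi_i(k)',\dots,\phi_i(k-d+1)'$, and let $Y_i(k)$ be the column of the corresponding outputs. As in [7], set

$$\delta_i(k)\triangleq\det\Phi_i(k),\qquad \overline y_i(k)\triangleq\operatorname{adj}(\Phi_i(k))\,Y_i(k).$$

Since $Y_i(k)=\Phi_i(k)\theta$ and $\operatorname{adj}(\Phi)\Phi=(\det\Phi)I$, we have

$$\overline y_i^\ell(k)=\delta_i(k)\theta^\ell.\tag{2}$$

### B. Description of the resilient algorithm

**Algorithm 1** ([6]). At each time $k\ge0$, every normal sensor $i$ performs the following steps for each entry $\ell$, and then transmits $\hat\theta_i(k+1)$.

1. *(Trimming)* Sort the $\ell$-th entries received from $\mathcal N_i^+$, breaking ties arbitrarily. Delete the first $f$ and the last $f$, or all of them if there are at most $2f$. Let $\mathcal J_i^\ell(k)$ be the set of senders of the retained values.

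2. *(Resilient combination)* With coefficients that are at least $\alpha$ and sum to one, form
$$\bar\theta_i^\ell(k)=a_{ii}^\ell(k)\hat\theta_i^\ell(k)+\sum_{j\in\mathcal J_i^\ell(k)}a_{ij}^\ell(k)\hat\theta_j^\ell(k).\tag{3}$$

3. *(Adaptation)* With a constant $\mu_i>0$, set
$$\hat\theta_i^\ell(k+1)=\bar\theta_i^\ell(k)+\frac{\delta_i(k)}{\mu_i+\delta_i(k)^2}\Big(\overline y_i^\ell(k)-\delta_i(k)\bar\theta_i^\ell(k)\Big).\tag{4}$$

For faulty $j$, the symbol $\hat\theta_j^\ell(k)$ in (3) means the value received by $i$. The constant $\alpha>0$ is only a lower bound, so we take $\alpha\le1/2$ without loss of generality.

### C. Assumptions

**Assumption 2.** There is a nonempty set $\mathcal S\subseteq\mathcal V$ with the following properties, where $\mathcal S_{\mathcal R}\triangleq\mathcal S\cap\mathcal R$.

1. [Persistent excitation] For some $\Delta>0$ and some integer $T\ge1$,
$$\sum_{t=k}^{k+T-1}\delta_i(t)^2\ge\Delta\qquad\text{for all } i\in\mathcal S_{\mathcal R},\ k\ge0.\tag{5}$$
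2. [Network topology] $\mathcal G$ is strongly $(2f+1)$-robust w.r.t. $\mathcal S$.

The hypotheses of [6], which have $3f+1$ in place of $2f+1$, imply ours. That paper also assumes $\mathcal S_{\mathcal R}\ne\varnothing$. This holds automatically, since otherwise $\mathcal R$ would be $(2f+1)$-reachable, contrary to Assumption 1.

The rate will be expressed through the constants

$$\gamma\triangleq\max_{i\in\mathcal S_{\mathcal R}}\frac{\mu_i}{\mu_i+\Delta/T},\qquad H\triangleq T+|\mathcal R\setminus\mathcal S|,\qquad \rho\triangleq1-(1-\gamma)\alpha^{H}.\tag{6}$$

Both $\gamma$ and $\rho$ lie in $(0,1)$.

### D. Convergence analysis

We begin with the fact about sorted lists.

**Lemma 1.** *Let a list of real numbers be trimmed as in Algorithm 1, and let $I$ be an interval.*

1. *If at most $f$ values lie outside $I$, then every retained value lies in $I$.*
2. *If the list has at least $2f+1$ values, of which at least $f+1$ lie in $I$, then some retained value lies in $I$.*

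*Proof.* 1) A retained value above $I$, together with the last $f$ values, would give $f+1$ values outside $I$. The case of a value below $I$ is symmetric.

2) The values in $I$ fill at least $f+1$ consecutive positions of the sorted list. The deleted positions form two blocks of length $f$ with a retained position between them, so they cannot contain such a run. ∎

Fix $\ell$ and write $x_j(k)\triangleq\hat\theta_j^\ell(k)-\theta^\ell$. Subtracting $\theta^\ell$ does not affect the sorting, so Lemma 1 applies to these errors. By (2)–(4), each $i\in\mathcal R$ satisfies

$$x_i(k+1)=\nu_i(k)\Big(a_{ii}^\ell(k)x_i(k)+\sum_{j\in\mathcal J_i^\ell(k)}a_{ij}^\ell(k)x_j(k)\Big),\tag{7}$$

where $\nu_i(k)\triangleq\mu_i/(\mu_i+\delta_i(k)^2)\in(0,1]$.

Next, we give each normal sensor a rank $h_i(k)\in\{0,\dots,H-1\}$.

* **Sensors in $\mathcal S_{\mathcal R}$.** Set $h_i(0)=0$ and
$$h_i(k+1)=\begin{cases}0,&\text{if }\nu_i(k)\le\gamma,\\ h_i(k)+1,&\text{otherwise.}\end{cases}$$
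By (5), any $T$ consecutive times include one with $\delta_i(t)^2\ge\Delta/T$, and hence with $\nu_i(t)\le\gamma$. Thus $h_i(k)\le T-1$.

* **Sensors in $\mathcal R\setminus\mathcal S$.** Assign the constant ranks $T,\dots,H-1$ one at a time. While the set $\mathcal U$ of unranked normal sensors is nonempty, robustness provides a member with at least $2f+1$ in-neighbors outside $\mathcal U$. Give it the next rank. By Assumption 1, at least $f+1$ of those in-neighbors are normal, and these have smaller rank at all times.

We can now prove the main result, which contains [6, Theorem 1].

**Theorem 1.** *Let the measurements obey (1), let Assumptions 1 and 2 hold, and let the normal sensors run Algorithm 1. Then, for all initial estimates and all faulty messages,*

$$|\hat\theta_i^\ell(k)-\theta^\ell|\le\frac{\rho^k}{\gamma}\,\max_{j\in\mathcal R}|\hat\theta_j^\ell(0)-\theta^\ell|$$

*for every $i\in\mathcal R$, every entry $\ell$, and every $k\ge0$, with $\gamma$ and $\rho$ as in (6). In particular, all normal estimates converge to $\theta$ exponentially.*

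*Proof.* Put $w_h\triangleq1-(1-\gamma)\alpha^h$, so that $\gamma=w_0<w_1<\dots<w_H=\rho<1$. Define

$$V(k)\triangleq\max_{i\in\mathcal R}\frac{|x_i(k)|}{w_{h_i(k)}}.$$

Since $\gamma V(k)\le\max_{i\in\mathcal R}|x_i(k)|\le V(k)$, it suffices to show that

$$V(k+1)\le\rho V(k).\tag{8}$$

Fix $i\in\mathcal R$ and let $h=h_i(k+1)$. At time $k$, every normal error has modulus at most $w_{H-1}V(k)$. By Assumption 1 and part 1 of Lemma 1, so does every value averaged in (7).

If $h=0$, then $\nu_i(k)\le\gamma=w_0$, and therefore

$$|x_i(k+1)|\le w_0w_{H-1}V(k)\le\rho\,w_0V(k).$$

If $h\ge1$, then one of the averaged values has modulus at most $w_{h-1}V(k)$. For $i\in\mathcal S_{\mathcal R}$, it is $x_i(k)$, because $h_i(k)=h-1$. For $i\notin\mathcal S$, it is given by part 2 of Lemma 1, because $i$ has at least $2f+1$ in-neighbors, including $f+1$ normal ones of rank at most $h-1$. This value has coefficient at least $\alpha$, and $w_{h-1}\le w_{H-1}$. Hence

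$$\begin{aligned}|x_i(k+1)|&\le\big(\alpha w_{h-1}+(1-\alpha)w_{H-1}\big)V(k)\\&=\big(w_h-(1-\alpha)(1-\gamma)\alpha^{H-1}\big)V(k)\\&\le\big(w_h-(1-\rho)\big)V(k)\;\le\;\rho\,w_hV(k),\end{aligned}$$

where the last line uses $1-\alpha\ge\alpha$ and then $w_h\le1$.

In both cases $|x_i(k+1)|/w_h\le\rho V(k)$, which proves (8). ∎

**Remark 1.** Lemma 4 of [6] states a contraction factor $1-\alpha^{T+M}(1-\gamma)$ once every $T+M+1$ steps. The constants $M$ and $\gamma$ are not defined there. If they are read as $M=|\mathcal R\setminus\mathcal S|$ and our $\gamma$, then this factor equals $\rho$, and (8) attains it at every step.

**Remark 2.** For $f\ge1$, the number $2f+1$ in Assumption 2 cannot be lowered to $2f$. Let $\mathcal S$ consist of $2f$ PE sensors, and add one normal sensor with zero regressor whose in-neighbors are exactly $\mathcal S$. This graph is strongly $2f$-robust w.r.t. $\mathcal S$. However, the added sensor deletes every message and never changes its estimate.

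## V. Numerical Example

The following example can be computed by hand and shows the role of the weights. Take $d=f=1$ and the complete digraph on $\{1,2,3,4\}$. It is strongly $3$-robust w.r.t. $\mathcal S=\{1,2,3\}$, but not strongly $4$-robust.

Sensor 1 is faulty and always sends $\theta+10$. The regressors of sensors 2 and 3 equal $0$ at even times and $1$ at odd times, while $\phi_4\equiv0$. Let all $\mu_i=1$, and let all coefficients in (3) be $1/2$. With $T=2$ and $\Delta=1$, we obtain $H=3$ and

$$(w_0,w_1,w_2)=(2/3,\ 5/6,\ 11/12),\qquad\rho=23/24.$$

Each normal sensor retains the median of its three messages. Starting from unit errors gives the following values, where sensor 4 has constant rank 2.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $h_2=h_3$ | 0 | 1 | 0 | 1 | 0 | 1 |
| $x_2=x_3$ | 1 | 1 | 1/2 | 3/4 | 3/8 | 9/16 |
| $x_4$ | 1 | 1 | 1 | 3/4 | 3/4 | 9/16 |
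| $V$ | 3/2 | 6/5 | 12/11 | 9/10 | 9/11 | 27/40 |

The largest error, $x_4$, stalls repeatedly. In contrast, $V(k+1)/V(k)\le10/11<\rho$ throughout the table, in agreement with (8).

## VI. Conclusion

We have derived the convergence theorem of [6] from one inequality between consecutive times, without rewriting the combination coefficients, proving a monotonicity lemma, or propagating bounds across a window. For noiseless measurements and $f$-local attacks on a fixed digraph, the proof gives an explicit exponential rate under strong $(2f+1)$-robustness with respect to a set of PE sensors. A natural next question is whether similar ranks simplify the analysis on time-varying graphs.

## References

[1] D. Dolev, N. A. Lynch, S. S. Pinter, E. W. Stark, and W. E. Weihl, "Reaching approximate agreement in the presence of faults," *Journal of the ACM*, vol. 33, no. 3, pp. 499–516, 1986.

[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE Journal on Selected Areas in Communications*, vol. 31, no. 4, pp. 766–781, 2013.

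[3] A. Mitra and S. Sundaram, "Byzantine-resilient distributed observers for LTI systems," *Automatica*, vol. 108, 108487, 2019.

[4] J. Usevitch and D. Panagou, "Resilient leader-follower consensus to arbitrary reference values in time-varying graphs," *IEEE Transactions on Automatic Control*, vol. 65, no. 4, pp. 1755–1762, 2020. arXiv:1906.09096.

[5] L. Yuan and H. Ishii, "Reaching resilient leader-follower consensus in time-varying networks via multi-hop relays," arXiv:2411.09954, 2024.

[6] J. Yan, K. Li, and H. Ishii, "Resilient distributed parameter estimation in sensor networks," arXiv:2306.02017, 2023.

[7] S. Aranovskiy, A. Bobtsov, R. Ortega, and A. Pyrkin, "Performance enhancement of parameter estimators via dynamic regressor extension and mixing," *IEEE Transactions on Automatic Control*, vol. 62, no. 7, pp. 3546–3550, 2017.

[8] P. Tseng, "Solving H-horizon, stationary Markov decision problems in time proportional to log(H)," *Operations Research Letters*, vol. 9, no. 5, pp. 287–297, 1990.

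[9] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, "Distributed state estimation over time-varying graphs: Exploiting the age-of-information," arXiv:2001.07006, 2020.
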